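# Thresholds for Spurious Markowitz Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the market portfolio is efficient and that every other asset is a multiple of it plus noise. We ask how many such assets it takes for the market to be Markowitz dominated in a sample of size $T$, so that the other portfolios span without it. For continuous symmetric i.i.d. residuals, we bound the probability from below by a distribution-free formula. For i.i.d. Gaussian or Student returns with $\nu\in(2,\infty]$ degrees of freedom, a positive risk premium and unrestricted positions, the threshold is $(1-2/\nu)\log T$ assets, with a Gaussian transition. This is twice the threshold for second order dominance. For bounded market returns and Gaussian residuals, risk seeking over gains can lower the constant from $1$ to any value in $[1/2,1]$. We compute it from the edge exponents of the market density, except at one critical exponent. In the Gaussian market, first order dominance takes $T^{1/3+o(1)}$ assets.

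## 1 Introduction

Stochastic dominance compares portfolios on behalf of a whole class of investors. First order dominance (FSD) concerns all investors who prefer more to less, and second order dominance (SSD) the risk averse among them. Markowitz stochastic dominance (MSD), due to Levy and Levy (2002), concerns investors who avoid risk over losses and seek it over gains.

Applications replace the return distribution by the empirical one. Post (2003) and Kuosmanen (2004) use it to examine the SSD efficiency of the market portfolio. Post and Levy (2005) and Arvanitis and Topaloglou (2017) treat Markowitz investors. A recent study with 49 industry portfolios finds the market Markowitz dominated in every window that it considers (arXiv:2509.22896).

A set of portfolios spans a larger one if every member of the larger set is weakly dominated by a member of the smaller. Arvanitis et al. (2019) study this notion for SSD. Arvanitis, Scaillet and Topaloglou (2018), henceforth AST, extend it to MSD. They seek a purely combinatorial bound on the probability that their limiting statistic vanishes, by counting orderings of the assets. They then test whether the market and the riskless asset span, using 6 or 10 base assets and 1044 monthly observations.

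That combination of a counting argument and a small asset menu suggests a question. Suppose that the market is efficient in the population. What is the probability that the sample declares it redundant, in the sense that the other portfolios span without it? How many assets does this take, and is the answer combinatorial? To our knowledge, such errors have been studied only by simulation (Kroll and Levy (1980), Post (2003)) or through the limit theory of test statistics for a fixed number of assets.

Our first contribution is a finite sample formula, obtained by permuting dates instead of assets. A small tilt away from the market is a Markowitz improvement when two walks stay positive. One sums the residuals from the worst date upwards, and the other from the best date downwards. Ordered sums of this kind underlie the tests of Post (2003) and Post and Levy (2005). We connect them to the absorption formula of Kabluchko, Vysotsky and Zaporozhets (2017b), which extends results of Sparre Andersen (1949) and Wendel (1962). For a single walk with identically distributed steps, the logarithmic transition in the dimension is known from Eldan (2014), Tikhomirov and Youssef (2017) and, in sharp form, Kabluchko, Vysotsky and Zaporozhets (2017a).

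Our second and main contribution is the threshold for dominance itself. It does not follow from the absorption formula, for two reasons. First, the set of portfolios that Markowitz dominate the market need not be convex. Noise appeals to a risk seeker, so a finite tilt can succeed where every infinitesimal one fails. Second, under heavy tails the residuals are largest on extreme market dates, which destroys exchangeability. We show that each effect can change the leading constant, and we compute the change.

Section 2 contains the probabilistic tools. Section 3 states the results for MSD and compares them with SSD and FSD. Section 4 gives numerical values, and Section 5 concludes. All proofs are in the Appendix. We use the definitions of AST but none of their theorems.

## 2 Probabilistic Results

Fix integers $n\ge1$ and $0\le m\le n$, and let $D=\mathbb R_+^m\times\mathbb R^{n-m}$. We write $|d|$ for the maximum norm and $\|d\|$ for the Euclidean norm. A law on $\mathbb R^n$ is *admissible* if it has a density and is invariant under $x\mapsto-x$ and under a sign change of any one of the first $m$ coordinates.

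For $j\ge1$ and $k\ge0$, let $V$ be a sum of independent Bernoulli variables with success probabilities
$$
\tfrac1{2i}\ (2\le i\le j),\qquad \tfrac1{2i}\ (1\le i\le k),\qquad \tfrac12\ (m\text{ times}),
$$
and put $\pi(j,k):=\mathbb P(V<n)$. The next statement adapts Theorem 2.1 of Kabluchko, Vysotsky and Zaporozhets (2017b) to the cone $D$.

**Proposition 1.** *Consider two independent random walks in $\mathbb R^n$, of lengths $j$ and $k$, whose steps are i.i.d. with an admissible law. The following events coincide almost surely and have probability $\pi(j,k)$:*

1. *some $d\in D$ has a positive inner product with every partial sum;*
2. *some $d\in D\setminus\{0\}$ has a nonnegative inner product with every partial sum.*

For the limit theory we need a version that tolerates errors in the inequalities and in the times at which they are checked. The integers $n$ and $m$ may depend on $T$. Put $\ell=\log T$, $\eta=\ell^{-3}$ and
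$$
p_T(\theta):=\Phi\left(\frac{n-m/2-\theta\log T}{\sqrt{\theta\log T+m/4}}\right),
$$
where $\Phi$ is the standard normal cdf. The log-length of an interval $[x,y]\subset(0,\infty)$ is $\log(y/x)$, and that of the empty set is zero.

**Proposition 2.** *Let $W^-,W^+$ be independent standard Brownian motions in $\mathbb R^n$, with $n\le4\ell$. Let $I_-,I_+\subset(0,\infty)$ be deterministic compact intervals, with $I_+$ possibly empty. Suppose that their log-lengths add up to $2\theta\ell+O(\ell^{1/3})$ for a fixed $\theta>0$. Consider the events that some $d\in D$ with $|d|=1$ satisfies, for both signs and every $\tau\in I_\pm$:*

- $E_1$: $\ d'W^\pm(\tau)\ge\eta\sqrt\tau$;
- $E_2$: $\ d'W^\pm(\tilde\tau)\ge-\eta\sqrt{\tilde\tau}$ *for some $\tilde\tau$ with $|\tilde\tau/\tau-1|\le\ell^{-12}$.*

*Then both events have probability $p_T(\theta)+o(1)$ as $T\to\infty$.*

The time $\tilde\tau$ may depend on $d$ and on the paths. We use this freedom to avoid return levels at which the nonlinear part of the dominance condition is large.

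## 3 Dominance of the Market in the Sample

### 3.1 MSD and Redundancy

All returns are in excess of the riskless rate. At date $t=1,\dots,T$, the market earns $M_t$ and base asset $i=1,\dots,n$ earns $\beta_iM_t+\varepsilon_{i,t}$. A portfolio of these assets, the market and the riskless asset therefore earns
$$
R_t=bM_t+d'\varepsilon_t .
$$
We identify the portfolio with $(b,d)$, so the market is $(1,0)$. Let $\mathbb L$ be the feasible set.

**Assumption 1.** For some $r>0$, $\ \{1\}\times\{d\in D:\sum_i|d_i|\le r\}\subseteq\mathbb L\subseteq\mathbb R\times D$.

Thus $m$ of the base assets cannot be sold short, and $\mathbb L$ need not be convex. Unrestricted positions give $m=0$. The long-only simplex on the riskless asset, the market and $n$ base assets with $\beta_i\ge1$ gives $m=n$.

**Definition 1.** A portfolio weakly Markowitz dominates the market in the sample if
$$
\sum_t(z-R_t)_+\le\sum_t(z-M_t)_+\quad(z\le0),\qquad
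\sum_t(R_t-z)_+\ge\sum_t(M_t-z)_+\quad(z\ge0). \tag{1}
$$
We write $\mathcal D_T$ for the event that some portfolio in $\mathbb L\setminus\{(1,0)\}$ does so.

This is Definition 1 of AST for the empirical distribution. The event $\mathcal D_T$ says that $\mathbb L\setminus\{(1,0)\}$ spans $\mathbb L$ in the sample. The portfolios constructed for Theorems 1–3 dominate strictly, so these theorems also hold for the event that the market lies outside the sample efficient set.

### 3.2 A Distribution-Free Formula

Let $T_-$ and $T_+$ be the numbers of dates with $M_t<0$ and $M_t>0$.

**Assumption 2.** The $M_t$ are distinct and nonzero, and $T_-\ge1$. Given $M=(M_t)_{t\le T}$, the $\varepsilon_t$ are i.i.d. with an admissible law.

No moments are required, and the dynamics of the market are arbitrary. When $m=0$, the residuals may be dependent across assets.

**Theorem 1.** *Under Assumptions 1 and 2,*
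$$
\mathbb P(\mathcal D_T\mid M)\ge\pi(T_-,T_+).
$$
*The right side is exactly the conditional probability that, for some $d\in D\setminus\{0\}$, the portfolio $(1,sd)$ satisfies (1) for all small $s>0$. If $b=1$ throughout $\mathbb L$, then also $\mathbb P(\mathcal D_T\mid M)\le\pi(T_-,0)$.*

When $m=0$ and both $T_\pm$ are of order $T$, the two bounds have their transitions at $\log T$ and $\frac12\log T$ assets. The gap is due to the nonconvexity on the gain side. We now locate the true transition.

### 3.3 The Threshold

**Assumption 3.** We have $\varepsilon_t=\sigma_tg_t$. The pairs $(M_t,\sigma_t)$ are i.i.d. with a fixed law, and the $g_t$ are i.i.d. $N(0,I_n)$ and independent of them. Moreover:

1. $M_1$ has a density that is bounded away from zero near $0$, $\mathbb EM_1>0$, and $\mathbb E|M_1|^p<\infty$ for some $p>2$.
2. For some $\nu\in(2,\infty]$, $\mathbb P(\sigma_1>x)=O(x^{-\nu})$. For $\nu=\infty$, this means that $\sigma_1$ is bounded.
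3. With probability tending to one, $\sigma_t\ge\ell^{-2}$ at all dates, and $\sigma_t\ge T^{1/\nu}\ell^{-2}$ at the dates of the best and the worst market return.

**Assumption 4.** The function $v(z)=\mathbb E[\sigma_1^2\,1\{M_1>z\}]$ satisfies $-v'(z)\le Cv(z)^\rho$ for almost all $z>0$, for some $C<\infty$ and $\rho>1/2$.

Under Assumption 3 the market is efficient in the population. A dominating portfolio needs $b\ge1$ to match the mean. By Jensen's inequality its expected loss is then at least $b$ times that of the market, and strictly larger if $d\ne0$. Hence $(b,d)=(1,0)$.

The leading examples have $M_t=\mu+\omega\sigma_tg_{0,t}$, with $\mu,\omega>0$ and independent standard normal $g_{0,t}$.

- The *Gaussian market* has $\sigma_t=1$. It satisfies both assumptions with $\nu=\infty$ and $\rho=3/4$.
- The *Student market* has $\sigma_t^2\sim\nu/\chi^2_\nu$. Its extreme returns are of order $T^{1/\nu}$, while $\max_t|g_{0,t}|=O_p(\sqrt\ell)$ and $\max_t\sigma_t^{-2}=O_p(\ell)$. This gives Assumption 3.3. The function $v$ is proportional to the survival function of a shifted and rescaled Student variable with $\nu-2$ degrees of freedom, so $\rho=1$.

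Assumption 3 takes the residuals to be uncorrelated. When $m=0$ this is no restriction, since a linear change of $d$ removes any nonsingular covariance.

**Theorem 2.** *Under Assumptions 1, 3 and 4, for arbitrary sequences $n=n(T)$ and $m=m(T)$,*
$$
\mathbb P(\mathcal D_T)=p_T(1-2/\nu)+o(1).
$$

The threshold is thus $(1-2/\nu)\log T$ assets for $m=0$, and twice that for $m=n$. It depends neither on the size of the risk premium nor on the size of the residuals. Heavy tails lower it because the residual on the most extreme date masks the contributions of many less extreme dates.

**Corollary 1.** *Consider the Gaussian or Student market with $\mathbb L=\mathbb R\times\mathbb R^n$. In the population, the two-fund portfolios $\{(b,0):b\ge0\}$ Markowitz span $\mathbb L$. In the sample, with probability $p_T(1-2/\nu)+o(1)$, the set $\mathbb L\setminus\{(b,0):b>0\}$ Markowitz spans $\mathbb L$.*

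The first assertion is the familiar separation property of elliptical laws (Chamberlain (1983), Owen and Rabinovitch (1983)). The second says that, above the threshold, the sample discards every risky portfolio in this spanning set.

### 3.4 Bounded Returns and the Effect of Risk Seeking

Assumption 4 prevents the best market returns from crowding together. If they do crowd, even slight noise spreads them out, which a risk seeker values. The amount of noise that can be added is limited by the loss side, so the threshold depends on both tails.

**Theorem 3.** *Let Assumption 1 hold with $r$ independent of $T$, and let Assumption 3 hold with $\sigma_t=1$. Suppose that $M_1$ takes values in $(x_-,x_+)$, where $x_-<0<x_+$. Suppose that its density there lies between two positive multiples of*
$$
(x-x_-)^{\alpha_--1}(x_+-x)^{\alpha_+-1},\qquad \alpha_\pm>0,\quad\alpha_+\ne2 .
$$
*Then $\mathbb P(\mathcal D_T)=p_T(\theta)+o(1)$, where*
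$$
\theta=\begin{cases}1,&\alpha_+>2,\\[4pt]
1-\dfrac1{2-\alpha_+}\left(1-\dfrac{\alpha_+}{\min(\alpha_-,2)}\right)_+,&\alpha_+<2.\end{cases}
$$

For $\alpha_+=1$ and $1\le\alpha_-\le2$, we get $\theta=1/\alpha_-$. Hence both bounds in Theorem 1 are asymptotically attained, and so is every constant between them. For $\alpha_-\ge2$, the constant jumps from $1/2$ to $1$ as $\alpha_+$ passes $2$.

Suppose that $m=0$ and that $n/\log T$ converges to a point of $(\theta,1)$. Then, with probability tending to one, the market is dominated although no infinitesimal tilt dominates it.

### 3.5 Comparison with SSD and FSD

Define $\mathcal D_T^{\rm SSD}$ and $\mathcal D_T^{\rm FSD}$ in the same way as $\mathcal D_T$. SSD requires the first inequality in (1) for all real $z$. FSD requires $\#\{t:R_t\ge z\}\ge\#\{t:M_t\ge z\}$ for all real $z$.

**Theorem 4.**

1. *Under Assumptions 1 and 3, $\mathbb P(\mathcal D_T^{\rm SSD})=p_T(1/2-1/\nu)+o(1)$.*
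2. *In the Gaussian market, let Assumption 1 hold with $m=0$ and $r$ independent of $T$, and fix $\epsilon>0$. Then $\mathbb P(\mathcal D_T^{\rm FSD})\to0$ if $n\le T^{1/3-\epsilon}$, and $\mathbb P(\mathcal D_T^{\rm FSD})\to1$ if $n\ge T^{1/3+\epsilon}$.*

In the Gaussian market with unrestricted positions, the thresholds for SSD, MSD and FSD are therefore $\frac12\log T$, $\log T$ and $T^{1/3+o(1)}$.

## 4 A Numerical Illustration

Table 1 evaluates the lower bound of Theorem 1 at the two sample sizes of AST: 360 months for a rolling window and 1044 months for the full sample. For illustration, we take $m=0$ and let 40% of the months be losses.

| $T$ | $n=2$ | $n=4$ | $n=6$ | $n=8$ | $n=10$ |
|---|---|---|---|---|---|
| 360 | 0.03 | 0.21 | 0.57 | 0.85 | 0.97 |
| 1044 | 0.01 | 0.11 | 0.39 | 0.71 | 0.90 |

*Table 1. Values of $\pi(144,216)$ and $\pi(418,626)$, rounded to two decimals.*

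With 87 years of monthly data, ten assets that differ from the market only by noise yield a dominating portfolio at least nine times out of ten. The existence of such a portfolio is therefore very weak evidence against the market. This does not contradict the rejections reported by AST, which compare the size of a statistic with a subsampling critical value.

## 5 Conclusions

In the markets studied here, a number of noise assets logarithmic in the sample size makes an efficient market portfolio redundant for the sample Markowitz order. We have given a distribution-free lower bound for this probability, and its limit under conditionally Gaussian residuals. The constant reflects the residual volatility on extreme dates and, for bounded returns, the effect of risk seeking over gains.

Our limit theorems assume independent observations. We have not treated serially dependent volatility or the critical exponent $\alpha_+=2$.

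## 6 Appendix

We write "whp" for "with probability tending to one". We write $x\lesssim y$ if $x\le\ell^Cy$ for large $T$, where $C$ depends only on the law of $(M_1,\sigma_1)$. Put $B=\exp(\ell^{1/3})$. Every positive power of $B$ exceeds every power of $\ell$, but changes a log-length only by $O(\ell^{1/3})$.

Let $S_j^-$, $j\le T_-$, be the sum of $\varepsilon_t$ over the $j$ worst market dates. Let $S_j^+$, $j\le T_+$, be the sum over the $j$ best. Set $S_0^\pm=0$.

Under Assumption 3, let $\tau_j^\pm$ be the corresponding sums of $\sigma_t^2$. On an enlarged probability space we may write $S_j^\pm=W^\pm(\tau_j^\pm)$. Here the Brownian motions $W^\pm$ are independent of each other and of all $(M_t,\sigma_t)$.

For a portfolio $(b,d)$, put $y_t=R_t-M_t=(b-1)M_t+d'\varepsilon_t$ and
$$
Q(z)=\sum_tq_t(z),\qquad q_t(z)=\begin{cases}(z-R_t)_+,&M_t>z,\\(R_t-z)_+,&M_t\le z.\end{cases}
$$
Then
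$$
0\le q_t(z)\le|y_t|\,1\{|M_t-z|\le|y_t|\},\qquad\int q_t(z)\,dz=y_t^2/2. \tag{2}
$$
We have $(R_t-z)_+-(M_t-z)_+=y_t1\{M_t>z\}+q_t(z)$ and $(z-R_t)_+-(z-M_t)_+=-y_t1\{M_t\le z\}+q_t(z)$. Thus (1) is equivalent to the pair of conditions
$$
\sum_{M_t\le z}y_t\ge Q(z)\quad(z\le0), \tag{L}
$$
$$
\sum_{M_t>z}y_t\ge-Q(z)\quad(z\ge0). \tag{G}
$$
Each of MSD, SSD and FSD implies (L) and $\sum_ty_t\ge0$. For MSD, add (L) and (G) at $z=0$.

### 6.1 Proofs of Main Results

**Proof of Proposition 1.** Let $P$ list the partial sums and the unit vectors $e_1,\dots,e_m$. Any $n$ or fewer members of $P$ are almost surely linearly independent. Indeed, the successive differences of the selected partial sums of each walk are independent and have densities.

In the first event we may perturb $d$ so that $d_1,\dots,d_m>0$. That event is therefore $\{0\notin\operatorname{conv}P\}$, and it implies the second. Conversely, suppose that the second holds and $0\in\operatorname{conv}P$. Then $0$ is a convex combination of members of $P$ in the hyperplane $d^\perp$. By Carathéodory's theorem, $n$ of them suffice, which contradicts linear independence.

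If $P$ has fewer than $n$ members, both the probability and $\pi(j,k)$ equal one. Otherwise we use the following case of Theorem 2.1 and Remark 2.2 of Kabluchko, Vysotsky and Zaporozhets (2017b).

> Take independent walks in $\mathbb R^n$ of lengths $n_1,\dots,n_s$, each with i.i.d. symmetric steps, such that any $n$ of the partial sums are almost surely linearly independent. Their joint convex hull misses the origin with probability $2\sum_{i\ge0}\mathbb P(\tilde V=n-1-2i)$. Here $\tilde V$ is a sum of independent Bernoulli variables with probabilities $1/(2i)$, for $1\le i\le n_h$ and $1\le h\le s$.

By admissibility, multiplying the $e_i$ by independent random signs does not change $\mathbb P(0\notin\operatorname{conv}P)$. They then become $m$ symmetric walks of length one, and the quoted result applies. The variable $\tilde V$ is $V$ plus an independent Bernoulli$(1/2)$ variable, so the formula equals $\mathbb P(V<n)$. ∎

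**Proof of Proposition 2.** By Brownian scaling, take $I_\pm=[1,A_\pm]$. If $I_+$ is empty, omit $W^+$ and take the second argument of $\pi$ to be zero. Let
$$
\Gamma=\max_{d\in D,\,|d|=1}\ \min_\pm\ \min_{\tau\in I_\pm}\frac{d'W^\pm(\tau)}{\sqrt\tau},
$$
so that $E_1=\{\Gamma\ge\eta\}$.

We first show that $\Gamma$ is rarely near zero. It is the maximum of at most $2n$ variables, each obtained by fixing one coordinate $d_i$ at $1$ or $-1$. Let $h$ be the path equal to $\min(\tau,\sqrt\tau)$ in the $i$th coordinate of both motions, and zero in the other coordinates. Adding $uh$ to the motions shifts the corresponding variable by exactly $\pm u$.

The squared Cameron–Martin norm of $h$ is $H^2=\sum_\pm(1+\frac14\log A_\pm)=O(\ell)$. Write the pair of motions as $Zh/H$ plus a remainder independent of the standard normal $Z$. Conditionally on the remainder, the variable has density at most $H$. Hence
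$$
\mathbb P(|\Gamma|\le2\eta)\le8n\eta H\to0 .
$$

Next, whp every coordinate of $W^\pm(\tilde\tau)-W^\pm(\tau)$ is at most $\ell^{-5}\sqrt\tau$ in absolute value, for all $\tau\in I_\pm$ and $|\tilde\tau/\tau-1|\le\ell^{-12}$. To see this, cover these pairs by $O(\ell^{13})$ intervals of relative length $O(\ell^{-12})$. By the reflection principle, the failure probability for one interval and one coordinate is $O(e^{-c\ell^2})$.

On this event, $E_2$ implies $\Gamma\ge-2\eta$, because $n\ell^{-5}=o(\eta)$. Since $E_1\subseteq E_2$, their probabilities differ by $o(1)$.

Finally, apply Proposition 1 to the motions sampled at the integers, and at the multiples of $1/K$ with $K=\lceil\ell^{12}\rceil$. This gives
$$
\mathbb P(E_1)\le\pi(\lfloor A_-\rfloor,\lfloor A_+\rfloor),\qquad\mathbb P(E_2)\ge\pi(\lceil KA_-\rceil,\lceil KA_+\rceil).
$$
In both cases $V$ has mean $\theta\ell+m/2+O(\ell^{1/3})$ and variance $\theta\ell+m/4+O(\ell^{1/3})$. By the Berry–Esseen theorem, both bounds equal $p_T(\theta)+o(1)$. ∎

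**Proof of Theorem 1.** Given $M$, the walks $S^\pm$ satisfy the hypotheses of Proposition 1. If $d\in D$ has $d'S_j^\pm>0$ for all $j\ge1$, Lemma 1 shows that $(1,sd)$ dominates for small $s$. It is feasible by Assumption 1.

Conversely, suppose that $(1,sd)$ satisfies (1) for all small $s$. At any level $z$ different from all $M_t$, we have $Q(z)=0$ for small $s$. Conditions (L) and (G) then give $d'S_j^\pm\ge0$ for all $j$. Proposition 1 proves the first two assertions.

For the last, (L) and $Q\ge0$ show that every dominating $(1,d)$ has $d'S_j^-\ge0$ for all $j$. Apply Proposition 1 with $k=0$. ∎

In Theorems 2, 3 and 4.1 we may assume $n\le4\ell$. For larger $n$ we have $p_T(\theta)\to1$, and the result for the first $\lfloor4\ell\rfloor$ assets already gives dominance whp.

**Proof of Theorem 2.** *Lower bound.* By Assumption 3 and Markov's inequality, whp all $\tau_j^\pm$ with $j\ge1$ lie in $I_\pm=[T^{2/\nu}\ell^{-4},T\ell]$. Then $E_1$ implies $\mathcal D_T$ by Lemma 1. Apply Proposition 2.

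*Upper bound.* Now take $I_\pm=[T^{2/\nu}B,T/B]$. We show that $\mathcal D_T$ implies $E_2$ outside an event of vanishing probability. Let $(b,d)\ne(1,0)$ dominate, and put $s=|d|$. By Lemma 3, $0<s\lesssim T^{-1/2}$ and $|b-1|\lesssim sT^{-1/2}$. Lemma 4 verifies the requirement of $E_2$ on $I_-$ for $d/s$. It remains to treat $I_+$.

Let $u_k=(2T/B)(1+\ell^{-13})^{-k}$ for $0\le k\le K$, where $K$ is the first index with $u_K\le T^{2/\nu}B/2$. Then $K\lesssim1$. The function $v$ is absolutely continuous, so we can choose $0<z_0<\dots<z_K$ with $Tv(z_k)=u_k$. Assumption 4 gives
$$
z_{k+1}-z_k\gtrsim(u_k/T)^{1-\rho}\gtrsim B^{\rho-1/2}\sqrt{u_k/T}. \tag{3}
$$

Put $\tau(z)=\sum_t\sigma_t^21\{M_t>z\}$. We claim that whp
$$
|\tau(z_k)/u_k-1|\le\ell^{-13}\quad\text{for all }k. \tag{4}
$$
Discard the terms with $\sigma_t>T^{1/\nu}\ell$; whp there are none. By Assumption 3.2, this changes the mean $u_k$ by $\lesssim T^{2/\nu}$. The truncated sum has variance $\lesssim T^{2/\nu}u_k$. Chebyshev's inequality bounds each failure probability by $\lesssim1/B$, and a union bound proves (4).

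Whp we also have $\max_t\|g_t\|\lesssim1$, $\max_t|M_t|\le\sqrt T$ and $1\lesssim\sigma_t\lesssim T^{1/\nu}$ for all $t$. Therefore
$$
|y_t|\lesssim s\sigma_t\lesssim T^{1/\nu-1/2}.
$$
This is smaller than every gap in (3). Hence, for $1\le k<K$, only dates with $M_t>z_{k-1}$ contribute to $Q$ on $[z_k,z_{k+1}]$. By (2) and (4),
$$
\int_{z_k}^{z_{k+1}}Q(z)\,dz\le\frac12\sum_{M_t>z_{k-1}}y_t^2\lesssim s^2u_k .
$$
By (3) and $s\lesssim T^{-1/2}$, some $z\in[z_k,z_{k+1}]$ satisfies $Q(z)\lesssim B^{1/2-\rho}s\sqrt{u_k}$. By (4), $\tau(z)=u_k(1+O(\ell^{-13}))$. Thus $Q(z)\le\frac12\eta s\sqrt{\tau(z)}$ for large $T$.

Condition (G) at this level and Lemma 4(a) now give
$$
d'W^+(\tau(z))\ge-\eta s\sqrt{\tau(z)} .
$$
Every point of $I_+$ is within relative distance $O(\ell^{-13})$ of some $u_k$ with $1\le k<K$. Hence $E_2$ holds, and Proposition 2 completes the proof. ∎

**Proof of Corollary 1.** The return of $(b,d)$ has the law of $b\mu+\omega\bar b\,\sigma_1g_{0,1}$, where $\bar b=(b^2+\|d\|^2/\omega^2)^{1/2}\ge b$. The law of the return of $(\bar b,0)$ is this law shifted by $(\bar b-b)\mu\ge0$. This proves spanning in the population.

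The stated sample spanning implies $\mathcal D_T$. Conversely, by Lemma 3, whp any portfolio that realizes $\mathcal D_T$ has $d\ne0$. Dominance is preserved when both returns are multiplied by the same positive number. The multiples of that portfolio therefore dominate every $(b,0)$ with $b>0$. Apply Theorem 2. ∎

**Proof of Theorem 3.** If $\alpha_+>2$, Assumption 4 holds with $\rho=1-1/\alpha_+$, and Theorem 2 applies. So let $\alpha_+<2$, and put
$$
a=\frac1{\alpha_+},\qquad a_*=\frac1{\min(\alpha_-,2)},\qquad\psi=\frac{(a-a_*)_+}{a-1/2}.
$$
Then $\theta=1-\psi/2$. The spacing scales of Lemma 5 satisfy $\delta_j^-\ge T^{-a_*}$ for $j\le T$, while $\delta_j^+=T^{-a}j^{a-1/2}$ increases with $j$. By Gaussian tail bounds, whp, for all $d$, $t$ and $j$,
$$
|d'g_t|\le\tfrac12\ell^3|d|,\qquad|d'S_j^+|\le\ell^3|d|\sqrt j. \tag{5}
$$

*Lower bound.* If $\psi=0$, use Lemma 1 and Proposition 2 with $I_\pm=[1,T]$. Otherwise put
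$$
s=T^{-a_*}/B,\qquad J=T^\psi B^{-2/(a-1/2)},\qquad I_-=[1,T],\qquad I_+=[J,T].
$$
On $E_1$, rescale the direction $d$ to have $|d|=s$. The portfolio $(1,d)$ is feasible for large $T$. We check that whp it dominates.

For (L), fix $z\le0$ and let $j=\#\{t:M_t\le z\}$. By (2) and (5), only dates with $|M_t-z|\le\ell^3s$ contribute to $Q(z)$. Their ranks from below are consecutive, and the lowest is at most $j+1$. Since $s\le\delta_i^-/B$ for every $i$, Lemma 5 shows that there are fewer than $1+\ell^{-10}\sqrt{j+1}$ such dates.

- If $j\ge\ell^{14}$, this gives $Q(z)<\eta s\sqrt j\le d'S_j^-$. In particular, (L) is strict at $z=0$.
- If $j<\ell^{14}$, at most one date contributes. If its rank is $j$, then $q_t(z)\le(y_t)_+$. If its rank is $j+1$, then $q_t(z)\le(-y_t)_+$. In every case $d'S_j^--Q(z)\ge\min_{0\le i\le j+1}d'S_i^-\ge0$.

For (G), fix $z\ge0$ and let $j=\#\{t:M_t>z\}$. If $j=0$ or $j\ge J$, then $d'S_j^+\ge0$ and (G) holds.

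If $1\le j<J$, then $\delta_j^+\le s/B$. Put $k=\lceil\ell^{10}\sqrt j\rceil$. By Lemma 5, the returns of ranks $j+1,\dots,j+k$ from above lie in $[z-s/2,z]$. By Lemma 2 and a union bound over $j$, at least $k/10$ of these dates have $y_t\ge s$. Thus $Q(z)\ge ks/20$, which exceeds $|d'S_j^+|$ by (5). Condition (G) holds here too, and Proposition 2 gives the lower bound.

*Upper bound.* Let $(b,d)\ne(1,0)$ dominate, and put $s=|d|$. Lemma 4 treats $I_-=[B,T/B]$. If $\alpha_-\ge2$, then $\theta=1/2$, and we conclude by Proposition 2 with $I_+$ empty.

Let $\alpha_-<2$, so that $\psi<1$. By Lemma 3, $\max_t|(b-1)M_t|=o(s)$. By Lemma 2, one of the $\lceil\ell^{10}\rceil$ worst dates has $y_t\le-s/2$. But (1) at $z=\min_tM_t$ forces $\min_tR_t\ge\min_tM_t$. Lemma 5 therefore gives
$$
s\lesssim\delta_1^-=T^{-a_*}.
$$

Put $J'=T^\psi B^{2/(a-1/2)}$ and $I_+=[J',T/B]$. For $i\ge J'/2$ we have $\delta_i^+\gtrsim B^2s$, while $\max_t|y_t|\le\ell^3s$ by (5).

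For an integer $j$ with $J'\le j\le T/B+1$, let $z$ be the $(j+1)$th largest market return, and let $k=\lceil\ell^{-9}\sqrt j\rceil$. By Lemma 5, the returns of ranks $j+1-k$ and $j+1+k$ are further than $\ell^3s$ from $z$. Hence
$$
Q(z)\le2k\ell^3s\le\tfrac12\eta s\sqrt j .
$$
Condition (G) and Lemma 4(a) yield $d'S_j^+\ge-\eta s\sqrt j$. Thus $E_2$ holds, and Proposition 2 applies. ∎

**Proof of Theorem 4.** *Part 1.* For the upper bound, use Lemma 4 and Proposition 2 with $I_+$ empty. For the lower bound, continue the walk $S^-$ through all $T$ dates. Apply Proposition 2 with $I_-=[T^{2/\nu}\ell^{-4},T\ell]$ and $I_+$ empty, and use the last assertion of Lemma 1.

*Part 2.* Rescale so that $M_1\sim N(\mu,1)$, with density $f$. Whp $\max_t|M_t-\mu|\le\ell$.

*Few assets.* Let $n\le T^{1/3}/B$, and suppose that $(b,d)\ne(1,0)$ dominates. Put $s=\|d\|$. Lemma 3 gives $0<s\lesssim\sqrt{n/T}$ and $\max_t|(b-1)M_t|=o(s)$. Also, whp $\max_t|y_t|\lesssim s\sqrt n\lesssim T^{-1/6}$.

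Choose $z_0>\mu$ with $Tf(z_0)=nB$. Put $I=[z_0,z_0+1/\ell]$ and $I'=[z_0-1/\ell,z_0+1/\ell]$. On $I'$ we have $f\sim f(z_0)$. So whp $I$ contains $N\sim nB/\ell$ market returns, and $I'$ contains at most $3N$. The Gaussian matrix whose rows are the $g_t'$ with $M_t\in I'$ has operator norm $O(\sqrt N)$ whp. Therefore
$$
\sum_{M_t\in I'}|y_t|=O(sN)\lesssim n^{3/2}T^{-1/2}B\le B^{-1/2}. \tag{6}
$$

By Lemma 2, at least $N/10$ dates with $M_t\in I$ have $y_t<0$. For each such date, FSD at the level $M_t$ forces another date $t'$ with $M_{t'}<M_t\le R_{t'}$. Necessarily $M_{t'}\in I'$. The interval $[M_{t'},R_{t'}]$ covers the gap between $M_t$ and the next lower market return. These gaps are disjoint, so (6) bounds their total length.

On the other hand, the expected number of returns in $I$ whose lower gap is shorter than $1/(nB\ell)$ is $O(nB/\ell^2)$. Whp there are fewer than $N/20$ of them. The covered gaps then have total length at least $N/(20nB\ell)\ge1/(40\ell^2)$. This contradicts (6).

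*Many assets.* It suffices to treat $n=\lceil T^{1/3}B\rceil$. Put $s=T^{-1/3}$ and
$$
\gamma(x)=\min\left\{\ell,\ \ell^{-1}\sqrt{n/(Tf(x))}\right\}.
$$
The sum of $\gamma(M_t)^2$ over the dates with $|M_t-\mu|\le\ell$ has mean at most $2n/\ell$. Hence whp the vector $(\gamma(M_t))_t$ has Euclidean norm at most $\sqrt n/2$. Let $w$ be this vector normalized to unit length. Let $G$ be the matrix with rows $g_t'$, and take
$$
b=1,\qquad d=s\,G'w/\|G'w\|.
$$
This portfolio is feasible for large $T$, since $s\sqrt n\to0$.

Given $M$, the matrix $(I_T-ww')G$ is independent of $G'w$. Let $\zeta$ be an auxiliary standard normal variable. Then $Z=(I_T-ww')Gd/s+\zeta w$ is standard normal in $\mathbb R^T$ and independent of $M$, and
$$
Gd=s\big((\|G'w\|-\zeta)w+Z\big).
$$
Whp $\|G'w\|-\zeta\ge\sqrt n/2$ and $\max_t|Z_t|\le\ell/2$. In that case $R_t\ge M_t+s(\gamma(M_t)+Z_t)$ for all $t$.

For $|z-\mu|\le\ell$, define
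$$
X_t(z)=1\{M_t+s(\gamma(z)/2+Z_t)\ge z\}-1\{M_t\ge z\}.
$$
On the events above, $1\{R_t\ge z\}-1\{M_t\ge z\}\ge X_t(z)$. If $|M_t-z|\le s\ell$, this holds because $\gamma(M_t)\ge\gamma(z)/2$. Otherwise the right side is zero and the left side is nonnegative.

It suffices to verify FSD at the $T$ levels $z=M_{t_0}$. If $\gamma(z)=\ell$, all $X_t(z)$ are nonnegative. Otherwise, condition on $M_{t_0}=z$. The variables $X_t(z)$ with $t\ne t_0$ are then i.i.d.

We have $M_t+sZ_t\sim N(\mu,1+s^2)$ and $\gamma(z)\ge s\sqrt B/\ell$. The shift $s\gamma(z)/2$ therefore dominates the effect $O(s^2\ell)$ of the added variance, and
$$
\mathbb EX_t(z)\ge s\gamma(z)f(z)/4 .
$$
Next, $X_t(z)\ne0$ requires $|M_t-z|\le s\ell$ or $|Z_t|>\ell/2$. Since $\gamma(z)<\ell$ implies $f(z)\ge1/T$, this gives $\mathbb EX_t(z)^2\le4s\ell f(z)$.

Finally, $Tsf(z)\gamma(z)^2=sn/\ell^2\ge B/\ell^2$. Bernstein's inequality yields
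$$
\mathbb P\Big(\sum_{t\ne t_0}X_t(z)<1\Big)\le\exp(-cB/\ell^3)=o(1/T).
$$
Date $t_0$ contributes at least $-1$. A union bound over $t_0$ proves dominance whp. ∎

### Auxiliary Lemmata

**Lemma 1.** *Let the $M_t$ be distinct and nonzero. If $d'S_j^\pm>0$ for all $1\le j\le T_\pm$, then $(1,sd)$ strictly Markowitz dominates the market for all small $s>0$. If the sum of $d'\varepsilon_t$ over the $j$ worst dates is positive for every $j\le T$, the same holds for SSD.*

**Proof.** For small $s$, the $R_t$ have the same order and signs as the $M_t$. For $z\le0$, the sum $\sum_t(z-R_t)_+$ is the maximum over $0\le j\le T_-$ of $jz$ minus the sum of the $j$ smallest returns. For $z\ge0$, the sum $\sum_t(R_t-z)_+$ is the maximum over $0\le j\le T_+$ of the sum of the $j$ largest returns minus $jz$. The tilt raises each of these nonempty sums of returns. This gives (1), with a strict inequality at $z=0$. For SSD, use the first representation for all $z$, with $0\le j\le T$. ∎

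**Lemma 2.** *Let $A$ be a set of at least $n\ell^3$ dates, chosen independently of the $g_t$. For large $T$, with probability at least $1-T^{-2}$, every $d\ne0$ satisfies $d'g_t\ge\|d\|$ for at least a tenth of the dates in $A$.*

**Proof.** Each half-space $\{g:d'g\ge\|d\|\}$ has probability $1-\Phi(1)>0.15$. Let $N=\#A\le T$. By the Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi (1996), Theorem 12.5), the empirical frequency of some half-space is off by more than $0.05$ with probability at most $8(N+1)^{n+1}e^{-N/12800}$. This is below $T^{-2}$ for large $T$. ∎

We also use Lemma 2 with $-d$ in place of $d$.

**Lemma 3.** *Let Assumption 3 hold and $n\le T^{1/3}$. Whp, every $(b,d)\in\mathbb R^{1+n}$ that satisfies $\sum_ty_t\ge0$ and (L) at $z=0$ has*
$$
\|d\|\lesssim\sqrt{n/T},\qquad|b-1|\lesssim\|d\|\sqrt{n/T}.
$$
*In particular, $d=0$ implies $b=1$.*

**Proof.** Put $s=\|d\|$. Whp $\sum_tM_t$ and $\sum_t(-M_t)_+$ both lie between two positive multiples of $T$. By Markov's inequality, whp $\|S^\pm_{T_\pm}\|\lesssim\sqrt{nT}$. The two hypotheses read
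$$
(b-1)\sum_tM_t+d'(S^-_{T_-}+S^+_{T_+})\ge0,\qquad-(b-1)\sum_t(-M_t)_++d'S^-_{T_-}\ge Q(0)\ge0 .
$$
They bound $b-1$ from below and from above, as claimed. The second then gives $Q(0)\le\ell^{C}s\sqrt{nT}$ for some $C\ge0$.

Let $s>0$. Consider the $N=\lceil\ell^{C+3}\sqrt{nT}\rceil$ dates with the smallest positive market returns. By Assumption 3.1, whp these returns are all at most some $h\lesssim\sqrt{n/T}$. By Lemma 2, Assumption 3.3 and the bound on $b-1$, at least $N/10$ of these dates have $y_t\le-s/(2\ell^2)$.

If $s\ge4\ell^2h$, then $Q(0)\ge Ns/(40\ell^2)$, which contradicts the upper bound on $Q(0)$. Hence $s<4\ell^2h$. ∎

**Lemma 4.** *Let Assumption 3 hold and $n\le4\ell$. Whp the following holds for every $(b,d)\ne(1,0)$ that satisfies (L) and $\sum_ty_t\ge0$, with $s=|d|>0$.*

(a) *For every set $A$ of dates with $\tau_A:=\sum_{t\in A}\sigma_t^2\le4T/B$,*
$$
|b-1|\sum_{t\in A}|M_t|\le\tfrac12\eta s\sqrt{\tau_A}.
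$$

(b) *The vector $d/s$ meets the requirement of $E_2$ for $W^-$ on $[T^{2/\nu}B,T/B]$.*

**Proof.** Whp $\sum_t|M_t|^p\lesssim T$, and $\#A\le\ell^4\tau_A$ for every $A$. By Lemma 3 and Hölder's inequality,
$$
|b-1|\sum_{t\in A}|M_t|\lesssim sT^{-1/2}\tau_A^{1-1/p}T^{1/p}=s\sqrt{\tau_A}\,(\tau_A/T)^{1/2-1/p}.
$$
Since $p>2$ and $\tau_A/T\le4/B$, this proves (a).

Whp the increments of $\tau_j^-$ are $\lesssim T^{2/\nu}$, and $\tau^-_{T_-}>T/B$. Given $\tau$ in the stated interval, the first $\tau_j^-\ge\tau$ therefore has relative distance $\lesssim1/B$ from $\tau$. Apply (L) at the $j$th smallest market return, drop $Q\ge0$, and use (a). This gives $d'W^-(\tau_j^-)\ge-\eta s(\tau_j^-)^{1/2}$. ∎
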